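# Which Class Weightings Are Hard for Nearest Neighbors?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast rates for class-weighted nearest neighbors have been proved one weighting at a time, each under its own margin condition. We fix an $(\alpha,L)$-smooth distribution, assume no margin condition, and ask which weightings are actually slow. With finitely many classes, almost every weighting has excess risk $O(n^{-2\alpha/(2\alpha+1)})$, the square of the worst-case rate. For each intermediate rate, we characterize exactly the sets of weightings on which it can fail. With infinitely many classes, the rate for almost every weighting becomes $n^{-2\alpha/(3\alpha+2)}$. No learning rule improves on either rate. We also determine the minimax risk averaged over weightings, up to constants, jointly in the sample size, the number of classes, and the spread of the weights.

## 1 Introduction

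Class weighting is a standard response to imbalanced data. Khim, Xu, and Singh (2020) study it for the $k$-nearest neighbor (kNN) rule, with an emphasis on problems that have many classes. Their risk bounds require a margin condition at the chosen weighting $q$: little probability may lie near the decision boundary of $q$. Without such a condition, the minimax excess risk over $(\alpha,L)$-smooth distributions has order
$$\epsilon_n=n^{-\alpha/(2\alpha+1)}.$$

The same paper treats $q$ as a parameter that ranges over a continuum while the distribution stays fixed. Minimax lower bounds, however, build a new distribution for each $q$, and one distribution cannot concentrate near every decision boundary. This suggests a question: *on which sets of weightings can a single distribution be hard?*

We answer it in two parts. First, for a fixed number of classes $C$, the rate $\epsilon_n^{1+\beta}$ with $0<\beta\le1$ can fail only when some ratio $q_i/q_j$ lies in a set of zero $\beta$-dimensional Hausdorff measure. Conversely, for every such null set there is one distribution on which all the corresponding weightings fail. The largest possible dimension of the set of slow normalized weightings is therefore $C-2+\beta$.

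Second, we let $C$ grow. The worst-case rate does not depend on $C$, but the typical rate does. Averaged over $q\in[1,2]^C$, the minimax excess risk has order
$$\min\left\{C^{\frac{2\alpha+2}{2\alpha+1}}\,n^{-\frac{2\alpha}{2\alpha+1}},\ n^{-\frac{2\alpha}{3\alpha+2}}\right\},$$
and kNN attains it.

Section 2 gives definitions and Section 3 states the theorems. Section 4 applies them to tuned weights, Section 5 gives an example, and Section 6 discusses limitations. The proofs are in the appendices.

### 1.1 Related Work

The slow rate without a margin condition goes back to Yang (1999). Under a margin condition with exponent $\beta$, the rate $\epsilon_n^{1+\beta}$ is due to Audibert and Tsybakov (2007) for plug-in rules and to Chaudhuri and Dasgupta (2014) for kNN. Reeve and Brown (2017) obtain it for cost-sensitive learning on manifolds, and Puchkin and Spokoiny (2020) treat adaptive multiclass kNN. All of these results fix the costs before choosing the worst distribution. Bousquet and Zhivotovskiy (2019) avoid margin conditions by a different route, allowing the classifier to abstain.

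The closest precedent is binary. By the representation of Schervish (1989), the excess risk of a plug-in rule, integrated over thresholds, is half the squared error of the regression estimate. The averaged rate $\epsilon_n^2$ for two classes follows from this. Cadre (2006) proves results for almost every level in density level set estimation. To our knowledge, neither the possible exceptional sets nor the dependence on $C$ has been determined before.

Several of our tools are classical. Lemma 2 is the density estimate for Hausdorff measures (see Mattila, 1995). Independent weights with bounded densities are the smoothed-analysis model of Beier and Vöcking (2006), and conditioning on all weights but one comes from the isolating lemma of Mulmuley et al. (1987). Our lower bounds use Assouad's method, with many scales placed in one distribution as in Antos et al. (2000).

## 2 Setup

We observe $n\ge2$ independent copies of $(X,Y)$. Here $X$ lies in a separable metric space $(\mathcal X,\rho)$, and $Y$ is one of $C$ classes, $2\le C\le\infty$. To exclude distance ties, we assume that $\rho(x,X)$ has a continuous law for every $x$.

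Write $\eta_c(x)=\mathbb P(Y=c\mid X=x)$ and $\eta_c(A)=\mathbb P(Y=c\mid X\in A)$. For $0<\alpha\le1$, the distribution is *$(\alpha,L)$-smooth* if
$$|\eta_c(x)-\eta_c(\overline B(x,r))|\le L\,P_X(\overline B(x,r))^\alpha$$
for all $c$, all $r>0$, and all $x$ in the support of $P_X$.

### 2.1 The Classifier

Let $\hat\eta_c(x)$ be the fraction of the $k$ nearest neighbors of $x$ that have label $c$, where $1\le k<n$. A *weighting* $q$ is a bounded vector of positive numbers. The weighted kNN and Bayes classifiers are
$$f_{q,n,k}(x)=\arg\max_c q_c\hat\eta_c(x),\qquad f_q^*(x)=\arg\max_c q_c\eta_c(x),$$
with ties going to the smallest label. A *learning rule* $f_{q,n}$ is any measurable function of the weighting, the sample, and the test point.

### 2.2 Error Measures

The weighted risk of $f$ is $\mathbb E[q_Y\mathbf 1\{f(X)\ne Y\}]$. Its excess over the Bayes risk is
$$\mathcal E_q(f)=\mathbb E_n\mathbb E_X\Big[\max_c q_c\eta_c(X)-q_{f(X)}\eta_{f(X)}(X)\Big],$$
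where $\mathbb E_n$ averages over the sample. We call the expression in brackets the *regret* at $X$.

### 2.3 Thin Sets of Weightings

A *gauge* is a continuous, strictly increasing, concave function $g$ on $[0,\infty)$ with $g(0)=0$. Thus $g(\lambda t)\le\lambda g(t)$ for $\lambda\ge1$.

A set $E\subset\mathbb R$ is *$g$-null* if it has countable covers by intervals with $\sum g(|I|)$ arbitrarily small. For $g(t)=t^\beta$, this means that $E$ has zero $\beta$-dimensional Hausdorff measure. Locally Lipschitz maps preserve $g$-null sets.

The threshold between classes $i$ and $j$ is $t_{ij}(q)=q_j/(q_i+q_j)$.

**Definition 1.** *For $C<\infty$, a set $Q$ of weightings is $g$-thin if there is a $g$-null set $E\subset(0,1)$ such that every $q\in Q$ has $t_{ij}(q)\in E$ for some $i<j$.*

## 3 Main Results

### 3.1 A Fixed Number of Classes

We begin with the upper bound. The same choice of $k$ serves for all weightings and all gauges.

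**Theorem 1.** *Let $C<\infty$, let the distribution be $(\alpha,L)$-smooth, and let $k\asymp n^{2\alpha/(2\alpha+1)}$. For every gauge $g$, all weightings outside a $g$-thin set satisfy*
$$\mathcal E_q(f_{q,n,k})=O(\epsilon_n\, g(\epsilon_n)),\qquad \mathbb E_n\mathbb P_X(f_{q,n,k}\ne f_q^*)=O(g(\epsilon_n)).$$
*In particular, $\mathcal E_q(f_{q,n,k})=O(\epsilon_n^2)$ for Lebesgue-almost every $q$.*

The constants may depend on $q$ and on the distribution. The second bound also controls the expected difference between the population confusion matrices of $f_{q,n,k}$ and $f_q^*$.

#### 3.1.1 Lower Bounds

In all of our lower bounds, $X$ is uniform on $[0,1)^d$, $\alpha<1/d$, and each $\eta_c$ is Hölder with exponent $d\alpha$. The next theorem shows that neither the exceptional sets nor the rate $\epsilon_n^2$ can be improved.

**Theorem 2.** *Let $C<\infty$ and $L=\sqrt d\,(2C^2+16)$. Suppose that either*

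*(a) $Q$ is $g$-thin and $\psi_n=\epsilon_ng(\epsilon_n)$, or*

*(b) $Q$ is the set of all weightings and $0<\psi_n=o(\epsilon_n^2)$.*

*Then there is a prior on $(\alpha,L)$-smooth regression functions with two properties.*

*(i) For almost every $\eta$, all $q\in Q$ simultaneously satisfy*
$$\limsup_{n\to\infty}\ \inf_{k,q'}\ \mathcal E_q(f_{q',n,k})/\psi_n=\infty .$$

*(ii) For every $q\in Q$ and every learning rule, $\limsup_n\mathcal E_q(f_{q,n})/\psi_n=\infty$ for almost every $\eta$.*

Call $q$ *$g$-slow* for a distribution if the first bound of Theorem 1 fails at $q$. The two theorems combine into a characterization.

**Corollary 1.** *Let $\alpha<1$ and $C<\infty$. A set $Q$ consists of $g$-slow weightings for some $(\alpha,L)$-smooth distribution and some $L$ if and only if $Q$ is $g$-thin. For $g(t)=t^\beta$ with $0<\beta\le1$, the largest possible Hausdorff dimension of the $g$-slow weightings with $\sum_c q_c=1$ is $C-2+\beta$.*

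### 3.2 Many Classes

We now seek bounds that are explicit in $C$. Let the weights be independent of each other and of the data, with values in $[1,2]$ and densities at most $1/w$, where $0<w\le1$. Write $\mathbb E_q$ for the average over the weights, and define
$$R(n,C,w)=\min\left\{n^{-\frac{\alpha}{2\alpha+1}},\ \ (wn^2)^{-\frac{\alpha}{3\alpha+2}},\ \ \frac1w\,C^{\frac{2\alpha+2}{2\alpha+1}}n^{-\frac{2\alpha}{2\alpha+1}}\right\}.$$
Unless stated otherwise, $\lesssim$ hides constants that depend only on $\alpha$, $L$, and, in lower bounds, $d$.

**Theorem 3.** *Let $2\le C\le\infty$, and let the distribution be $(\alpha,L)$-smooth.*

*(a) With $b=(k/n)^\alpha$,*
$$\mathbb E_q\,\mathcal E_q(f_{q,n,k})\lesssim\min\left\{b+k^{-1/2},\ \ b+(wk^2)^{-1/3},\ \ \frac{C^2b^2+C/k}{w}\right\}.\tag{1}$$
*For a suitable $k=k(n,C,w,\alpha)$, the right side is $\lesssim R(n,C,w)$.*

*(b) If $k\asymp n^{3\alpha/(3\alpha+2)}$, then almost every $q$ satisfies $\mathcal E_q(f_{q,n,k})=O(n^{-2\alpha/(3\alpha+2)})$.*

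To interpret the middle term, take $w=1$ and a point at which $m$ classes are equally likely. The two best scores $q_c\eta_c$ differ by about $m^{-2}$, and each is estimated with error about $(mk)^{-1/2}$. These quantities meet at $m=k^{1/3}$, where both equal $k^{-2/3}$.

#### 3.2.1 Lower Bounds

Both parts of Theorem 3 are optimal, even among rules that are designed separately for each weighting.

**Theorem 4.** *Let $L>0$, and fix any learning rule.*

*(a) Let $2\le C\le\infty$, $0<w\le1$, and $n\ge n_0(\alpha,d)$. If $q$ is uniform on $[1,1+w]^C$, then some $(\alpha,L)$-smooth distribution has*
$$\mathbb E_q\,\mathcal E_q(f_{q,n})\gtrsim R(n,C,w).$$

*(b) Let $C=\infty$ and $0<\psi_n=o(n^{-2\alpha/(3\alpha+2)})$. There is one $(\alpha,L)$-smooth distribution such that $\limsup_n\mathcal E_q(f_{q,n})/\psi_n=\infty$ for almost every $q$ under the uniform product measure on $[1,2]^\infty$.*

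For $w=1$, the averaged risk therefore grows polynomially in $C$ until $C\asymp n^{\alpha/(3\alpha+2)}$, and then it saturates.

## 4 Application to Tuned Weights

Weights are often chosen along a curve, which has measure zero when $C\ge3$. Theorem 1 still applies, because it locates the exceptions through pairwise thresholds.

For example, logit adjustment (Menon et al., 2021) uses $q_c=p_c^{-\tau}$, where $p_c=\mathbb P(Y=c)$. If the $p_c$ are positive and distinct, each map $\tau\mapsto t_{ij}(q)$ is a diffeomorphism onto $(0,1)$. The $g$-slow values of $\tau$ then form a $g$-null set.

The weights may also be estimated in order to optimize a metric. Let $C=2$ and $p_1>0$. For $\lambda>0$, the F-score is
$$F_\lambda(f)=\frac{(1+\lambda^2)\,\mathbb P(f(X)=1,Y=1)}{\lambda^2p_1+\mathbb P(f(X)=1)}.$$
Following Chzhen (2019), take $n$ further unlabeled points $X_i'$, and let $\hat t\in[0,1]$ be the smallest root of
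$$\hat\Psi(t)=\frac1n\sum_{i=1}^n\Big[(\hat\eta_1(X_i')-t)_+-\lambda^2t\,\hat\eta_1(X_i')\Big].$$
Let $\hat f_\lambda$ predict class 1 when $\hat\eta_1\ge\hat t$. Chzhen proves fast rates for such rules under a margin condition. For almost every $\lambda$, the rate $\epsilon_n^2$ needs no such condition.

**Corollary 2.** *Under the assumptions of Theorem 1, all $\lambda$ outside a $g$-null set satisfy*
$$\sup_fF_\lambda(f)-\mathbb E F_\lambda(\hat f_\lambda)=O(\epsilon_ng(\epsilon_n)).$$

## 5 An Example

Khim et al. (2020) take $X$ uniform on $[0,1]$ and
$$\eta_1=e^{-2x}\cos^2(4\pi x),\qquad \eta_2=(1-x)(1-\eta_1),\qquad \eta_3=x(1-\eta_1).$$
Here $\alpha=1$. Each ratio $\eta_i/(\eta_i+\eta_j)$ extends to a nonconstant analytic function on $[0,1]$, so it has finitely many critical values. Only these values can belong to the null set in the proof of Theorem 1. The excess risk is thus $O(n^{-2/3})$ for every weighting outside finitely many hyperplanes.

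Rougher distributions can behave very differently. Every gauge has a dense $G_\delta$ null set, obtained by intersecting shrinking covers of the rationals. By Theorem 2, some distribution therefore misses even the rate $\epsilon_n/\log n$ on a topologically generic set of weightings, although it has rate $\epsilon_n^2$ at almost every weighting.

Likewise, every countable set is thin. A search grid fixed in advance can consist entirely of slow weightings, whereas a grid with a continuous random shift almost surely contains none.

## 6 Discussion

Our results describe how slow weightings are arranged. They do not certify any particular weighting, such as $q=(1,\dots,1)$. Perturbing $q$ does not evade the minimax lower bound, since it also changes the risk being measured. The lower bounds in Theorems 2 and 4(b) hold along subsequences of sample sizes, while Theorem 4(a) holds for every large $n$.

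Two questions remain. First, for sufficiently smooth regression functions, Sard's theorem further restricts the exceptional sets, and we have not characterized them in that case. Second, we do not know whether Corollary 2 extends to the multiclass macro-averaged F-score.

## Appendix A: Proofs of the Upper Bounds

We start with moment bounds at a fixed point $x$ of the support. Put
$$b=(k/n)^\alpha,\qquad u=\max_c\eta_c(x),\qquad \bar u=u+b+1/k,\qquad Z=\max_c|\hat\eta_c(x)-\eta_c(x)|.$$

**Lemma 1.** *We can write $\hat\eta(x)=\bar\eta+\xi$, where $B=\max_c|\bar\eta_c-\eta_c(x)|$ and $W=\max_c|\xi_c|$ satisfy*
$$\mathbb EB^6\lesssim b^6,\qquad \mathbb E\xi_c^6\lesssim(\bar u/k)^3,\qquad \mathbb EW^2\le1/k,\qquad \mathbb EW^4\lesssim\bar u/k^2 .$$
*In particular, $\mathbb EZ^4\lesssim(b+k^{-1/2})^4$.*

*Proof.* As in Chaudhuri and Dasgupta (2014), condition on the distance $r$ to the $(k+1)$st neighbor. Then $k\hat\eta(x)$ is multinomial with probability vector $\bar\eta=\eta(\overline B(x,r))$.

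The mass $V=P_X(\overline B(x,r))$ has the $\mathrm{Beta}(k+1,n-k)$ law, so $\mathbb EV^6\le(7k/n)^6$. Since $B\le LV^\alpha$, Jensen's inequality gives the first bound.

By the formulas for binomial central moments, the conditional moments of $\xi_c$ of orders 2, 4, and 6 are respectively
$$\le\bar\eta_c/k,\qquad \lesssim\bar\eta_c(\bar\eta_c+1/k)/k^2,\qquad \lesssim(\bar\eta_c+1/k)^3/k^3 .$$
Now use $\bar\eta_c\le u+B$, and sum the first two bounds over $c$. ∎

### A.1 Proof of Theorem 1

**Lemma 2.** *For a finite measure $\mu$ on $\mathbb R$, the set*
$$E=\Big\{t\in(0,1):\ \sup_{0<r\le1}\mu([t-r,t+r])/g(r)=\infty\Big\}$$
*is $g$-null.*

*Proof.* Fix $M>0$. Each $t\in E$ is the center of an interval of radius $r\le1$ and mass at least $Mg(r)$. By the Vitali covering lemma, a countable disjoint subfamily covers $E$ after fivefold enlargement. For this cover, $\sum g(10r)\le10\mu(\mathbb R)/M$. ∎

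Let $\mu$ be the sum over $i<j$ of the laws of $\pi_{ij}(X)$, where $\pi_{ij}=\eta_i/(\eta_i+\eta_j)$, each restricted to the event that the denominator is positive. Take $E$ from Lemma 2, and fix $q$ with no threshold in $E$. In this proof, constants may depend on $q$, $g$, and the distribution.

Let $\Delta(x)$ be the difference between the two largest scores $q_c\eta_c(x)$, attained by classes $i<j$. The largest score is at least $q_{\min}/C$, so
$$\Delta=(q_i+q_j)(\eta_i+\eta_j)\,|\pi_{ij}-t_{ij}(q)|\ge\frac{q_{\min}}C\,|\pi_{ij}-t_{ij}(q)|.$$
Hence $\mathbb P(\Delta(X)\le y)\lesssim g(y)$ for all $y>0$. It follows that
$$\mathbb E_X\min\{1,\epsilon_n^2/\Delta^2\}\lesssim g(\epsilon_n)+\sum_{l\ge0}4^{-l}g(2^{l+1}\epsilon_n)\le5g(\epsilon_n).\tag{2}$$

If $f_{q,n,k}(x)\ne f_q^*(x)$, the regret at $x$ lies between $\Delta(x)$ and $2q_{\max}Z$. Lemma 1 gives $\mathbb EZ^3\lesssim\epsilon_n^3$. By Markov's inequality, the probability of disagreement at $x$ is $\lesssim\min\{1,\epsilon_n^2/\Delta^2\}$. Similarly, the expected regret is at most
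$$\mathbb E\big[2q_{\max}Z\,\mathbf 1\{2q_{\max}Z\ge\Delta\}\big]\lesssim\epsilon_n\min\{1,\epsilon_n^2/\Delta^2\}.$$
Integrating over $x$ and applying (2) proves both bounds. For $g(t)=t$, thin sets have Lebesgue measure zero by Fubini's theorem. ∎

### A.2 Proof of Theorem 3

Fix $x$. Let $*$ denote the Bayes class and $\hat c$ the predicted class, and set $D_c=q_*\eta_*-q_c\eta_c\le2u$. The regret satisfies
$$D_{\hat c}\le2|\hat\eta_{\hat c}-\eta_{\hat c}|+2|\hat\eta_*-\eta_*|\le4B+2|\xi_{\hat c}|+2|\xi_*|.\tag{3}$$
In particular $D_{\hat c}\le4Z$, so Lemma 1 gives the first bound in (1).

Call $c$ a *contender* if $\eta_c\ge u/4$, and let $\mathcal K$ be the set of contenders. This set does not depend on $q$, and $|\mathcal K|\le4/u$. Every other class has $D_c\ge u/2$.

Given all weights except $q_c$, we have $D_c=(\max_{j\ne c}q_j\eta_j-q_c\eta_c)_+$. On $(0,\infty)$, this variable has density at most $1/(w\eta_c)$. Therefore every measurable $\Phi\ge0$ with $\Phi(0)=0$ satisfies
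$$\mathbb E_q\sum_{c\in\mathcal K}\Phi(D_c)\le\frac{16}{wu^2}\int_0^\infty\Phi(y)\,dy.\tag{4}$$

**The third bound.** This bound is trivial if $C>k$, so assume $u\ge1/C\ge1/k$. Put $\sigma=b+\sqrt{u/k}$, and note that $\sqrt{\bar u/k}\lesssim\sigma$. By (3) and Lemma 1,
$$\mathbb P_n(\hat c=c)\lesssim\min\{1,\sigma/D_c\}^6.$$
Apply (4) with $\Phi(y)=y\min\{1,\sigma/y\}^6$. The contenders contribute
$$\lesssim\frac{\sigma^2}{wu^2}\lesssim\frac{C^2b^2+C/k}{w}$$
to the averaged regret.

If $\hat c\notin\mathcal K$, then $D_{\hat c}\le2D_{\hat c}^2/u\le32Z^2/u$. The expectation of this is $\lesssim C(b^2+1/k)$, which is within the same bound.

**The second bound.** Let $\theta_k=(wk^2)^{-1/3}$ and
$$S_k(q)=\mathbb E_X\sum_{c\in\mathcal K}D_c\,\mathbf 1\{D_c>\theta_k\}\min\Big\{1,\frac{u}{kD_c^2}\Big\}^3 .$$
We claim that for every $q$ and every $1\le k'\le k$,
$$\mathcal E_q(f_{q,n,k})\lesssim b+\theta_{k'}+S_{k'}(q).\tag{5}$$

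At points with $u\le b+1/k$, the regret is at most $2u\lesssim b+\theta_{k'}$. At all other points, $\bar u\le2u$. By (3), either $D_{\hat c}\le8B$ or $D_{\hat c}\le4|\xi_{\hat c}|+4|\xi_*|$. The first alternative contributes $\lesssim b$. Under the second, there are two cases.

- If $\hat c\notin\mathcal K$, then $W\ge u/16$. By the fourth-moment bound, this contributes $\lesssim\min\{u,(ku)^{-2}\}\le k^{-2/3}\le\theta_{k'}$.
- For a contender $c$, the sixth-moment bound gives $\mathbb P_n(D_c\le4|\xi_c|+4|\xi_*|)\lesssim\min\{1,u/(k'D_c^2)\}^3$. Contenders with $D_c\le\theta_{k'}$ contribute at most $\theta_{k'}$ in total, since only one class is predicted.

This proves (5). Next, (4) gives
$$\mathbb E_qS_k\lesssim\mathbb E_X\frac1{wu^2}\min\Big\{\frac uk,\frac{u^3}{k^3\theta_k^4}\Big\}=\theta_k\,\mathbb E_X\min\{z_k^{-1},z_k\},\tag{6}$$
where $z_k=u(X)(w^2k)^{1/3}$. Taking $k'=k$ completes the proof of (1).

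**Choosing $k$.** For real $m>0$, write $\epsilon_{mn}=(mn)^{-\alpha/(2\alpha+1)}$. The decreasing function $m\mapsto\epsilon_{mn}$ and the increasing function $m\mapsto m^2\epsilon_{mn}^2/w$ cross at the solution $m_*$ of $m^2\epsilon_{mn}=w$. The three terms of $R$ are $\epsilon_n$, $\epsilon_{m_*n}$, and $C^2\epsilon_{Cn}^2/w$. Consequently,
$$R=\min\{\epsilon_{mn},\ m^2\epsilon_{mn}^2/w\}\qquad\text{for }m=\max\{1,\min\{C,m_*\}\}.\tag{7}$$

Let $k$ be the integer part of $n\epsilon_{mn}^{1/\alpha}=1/(m\epsilon_{mn}^2)\in[1,n)$. Then $b\le\epsilon_{mn}$. The three bounds in (1) are $\lesssim R$ in the respective cases $m=1$, $m=m_*$, and $m=C$. This proves (a).

**Almost every weighting.** The numbers $z_{2^l}$ form a geometric sequence with ratio $2^{1/3}$. Hence $\sum_l\min\{z_{2^l}^{-1},z_{2^l}\}$ is bounded by an absolute constant.

By (6), $\sum_lS_{2^l}(q)/\theta_{2^l}$ has finite expectation, so $S_{2^l}(q)=o(\theta_{2^l})$ almost surely. Apply (5) with $k'$ equal to the largest power of two not exceeding $k$. This gives $\mathcal E_q=O(b+k^{-2/3})$ and proves (b). ∎

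## Appendix B: Proofs of the Lower Bounds

### B.1 Cells and Signs

A *cell* is an open cube of side $h$, and its *core* is the concentric cube of side $h/2$. Its *bump* is
$$\varphi(x)=\min\{1,\ (4/h)\operatorname{dist}(x,\text{complement of the cell})\},$$
which equals 1 on the core.

Take disjoint cells, possibly of different sizes, and multiply each bump by a coefficient of magnitude at most $Ah^{d\alpha}$. Each term is $d\alpha$-Hölder with constant $4A$. Two points meet at most two cells, so the sum is $d\alpha$-Hölder with constant $8A$.

For uniform $X$, we have $P_X(\overline B(x,r))\ge\min\{1,r/\sqrt d\}^d$. A Hölder constant $A'$ for every $\eta_c$ therefore implies $(\alpha,\sqrt d\,A')$-smoothness.

We need a form of Assouad's lemma that holds for most sign vectors and allows a list of classifiers. Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Lemma 3.** *Take $N$ disjoint cells of volume $v$, and let $\omega$ be uniform on $\{\pm1\}^N$. Suppose the regression function of $P_\omega$ depends only on $\omega_l$ in cell $l$, and does not depend on $\omega$ elsewhere. Suppose also that $nH^2(P_\omega,P_{\omega'})\le1/32$ whenever $\omega$ and $\omega'$ differ in one coordinate.*

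*Fix classes $i\ne j$. Call $i$ correct on core $l$ if $\omega_l=1$, and call $j$ correct there otherwise. Let $\operatorname{err}_\omega(f)$ be the volume of the core points at which $f$ is not correct. If $\mathcal F$ is a list of at most $K$ classifiers computed from the sample, then with probability at least $1-4Ke^{-N/64}$ over $\omega$,*
$$\mathbb E_n\min_{f\in\mathcal F}\operatorname{err}_\omega(f)\ge2^{-d-7}Nv .$$

*Proof.* The likelihood factorizes over cells, so the signs are independent given the sample. Let $\Lambda_l$ be the posterior log-odds of $\omega_l$, and call cell $l$ *ambiguous* if $|\Lambda_l|\le1$. If $\omega'$ is $\omega$ with coordinate $l$ flipped, then
$$(1-e^{-1/2})^2\,P_\omega^n(|\Lambda_l|>1)\le H^2(P_\omega^n,P_{\omega'}^n)\le1/32 .$$
Thus each cell is ambiguous with probability at least $3/4$. Let $\mathcal A$ be the event that at least $N/2$ cells are ambiguous. By Markov's inequality, $P_\omega^n(\mathcal A)\ge1/2$ for every $\omega$.

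Fix a sample in $\mathcal A$ and a classifier $f\in\mathcal F$. In each cell, at least one value of the sign makes $f$ incorrect on at least half of the core. In an ambiguous cell, that value has posterior probability at least $1/(1+e)>1/4$. By the Chernoff bound, the posterior probability that this happens in fewer than $N/16$ cells is at most $e^{-N/64}$.

Let $\mathcal B$ be the event that $\min_{f\in\mathcal F}\operatorname{err}_\omega(f)<2^{-d-5}Nv$. A union bound gives $\mathbb P(\mathcal A\cap\mathcal B)\le Ke^{-N/64}$. So, with the stated probability over $\omega$, we have $P_\omega^n(\mathcal A\cap\mathcal B)\le1/4$. For these $\omega$, $P_\omega^n(\mathcal B^c)\ge1/4$, and the lemma follows. ∎

### B.2 Proof of Theorem 2

We build a regression function that pauses near each prescribed threshold, and then hide random signs in the pauses.

**Choosing the scales.** In case (a), let $E$ be the null set from Definition 1. In case (b), let $E=(0,1)$. Fix $\gamma$ with $1<\gamma<1/(d\alpha)$.

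For each integer $s\ge3$, we cover $E\cap[1/s,1-1/s]$ by a countable family $\mathcal I_s$ of intervals $I=[t_I-a_I,t_I+a_I]$, with $t_I\in[1/s,1-1/s]$ and $0<a_I\le1/(4s)$. To each interval we attach a mass $m_I$ and the sample size
$$n_I=\lfloor a_I^{-2-1/\alpha}/(512s)\rfloor .$$
We require
$$\sum_{I\in\mathcal I_s}m_I\le2^{-s}C^{-2},\qquad m_I\ge a_I^\gamma,\qquad n_I\ge s,\qquad m_Ia_I\ge s\psi_{n_I}.\tag{8}$$
When $a_I$ is small enough, $n_I\ge s$ and $\epsilon_{n_I}\le32\sqrt s\,a_I$.

In case (a), this gives $\psi_{n_I}\le1024s\,a_Ig(a_I)$, and we set $m_I=1024s^2g(a_I)$. Since $E$ is $g$-null, we can make $\sum_Ig(a_I)$ as small as we wish, which also makes every $a_I$ small. As $g(a)\ge g(1)a$ for $a\le1$, all the conditions in (8) follow.

In case (b), use at most $1/a$ intervals of common radius $a$, and set $m_I=2^{-s}C^{-2}a$. For fixed $s$, we have $\psi_{n_I}=o(a^2)$ as $a\to0$. Hence (8) holds for small $a$.

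**Defining the prior.** Take a polygonal path in the probability simplex that traverses every edge and has length at most $C^2$ in the sup norm. For every $i<j$ and every interval $I$, insert a pause of duration $m_I$ at the point $t_I\mathbf e_i+(1-t_I)\mathbf e_j$. By (8), the pauses last at most $1/2$ in total.

Traverse the rest of the path at constant speed, so that the total time is 1. Formally, the arclength at a given time is the quantile function of a uniform measure plus atoms of masses $m_I$. The resulting path is $2C^2$-Lipschitz. Evaluating it at the first coordinate of $x$ gives a base regression function, and each pause becomes a slab of width $m_I$.

Fill the slab of $(I,i,j)$ with cells of side $h=a_I^{1/(d\alpha)}\le m_I$. Each has volume $a_I^{1/\alpha}$, and their number satisfies
$$N_I\ge2^{-d}m_Ia_I^{-1/\alpha}\ge2^{-d}a_I^{\gamma-1/\alpha}.$$
In each cell, add $2a_I\omega\varphi\,(\mathbf e_i-\mathbf e_j)$, where $\omega$ is an independent fair sign. The result takes values in the simplex. By Section B.1, it is $(\alpha,L)$-smooth.

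**Applying Lemma 3.** Fix a slab, and condition on all signs outside it. Flipping one sign in the slab gives $H^2\le16s\,a_I^{2+1/\alpha}$, so Lemma 3 applies at sample size $n_I$.

For (ii), the list consists of the one given classifier. For (i), it consists of all the classifiers $f_{q',n_I,k}$. On a given sample, such a classifier is determined by $k$ and by the position of each ratio of weights among the fractions $l/l'$ with $1\le l,l'\le k$. Thus $K\le n_I(2n_I^2+1)^{C^2}$.

In both cases $K$ is polynomial in $1/a_I$, while $N_I$ is at least a constant times a positive power of $1/a_I$. The failure probability is therefore at most a constant times $a_I^\gamma\le m_I$, which is summable over all slabs. By the Borel–Cantelli lemma, almost surely all but finitely many slabs satisfy
$$\mathbb E_{n_I}\min_{f\in\mathcal F}\operatorname{err}_\omega(f)\gtrsim m_I .$$

**Completing the proof.** Let $q\in Q$, and choose $i<j$ with $t_{ij}(q)\in E$. For every large $s$, some $I\in\mathcal I_s$ contains $t_{ij}(q)$. On a core in the slab of $(I,i,j)$, the difference
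$$q_i\eta_i-q_j\eta_j=(q_i+q_j)\big(t_I+2a_I\omega-t_{ij}(q)\big)$$
has sign $\omega$ and magnitude at least $(q_i+q_j)a_I$. All other classes have score zero. Every incorrect prediction therefore has regret at least $(q_i+q_j)a_I$.

For all large $s$, the excess risk at sample size $n_I\ge s$ is thus
$$\gtrsim(q_i+q_j)a_Im_I\ge(q_i+q_j)\,s\,\psi_{n_I}.$$
Letting $s\to\infty$ proves (ii). It also proves (i), since the list used there does not depend on $q$. ∎

*Proof of Corollary 1.* The equivalence follows from Theorem 1 and from Theorem 2 with $d=1$. Within the simplex, the set $\{q:t_{ij}(q)\in E\}$ is locally bi-Lipschitz equivalent to $E\times\mathbb R^{C-2}$. It has dimension $C-2+\dim E\le C-2+\beta$. Equality holds when $E$ is a countable union of Cantor sets whose dimensions increase strictly to $\beta$, and such a set is $g$-null. ∎

### B.3 Proof of Theorem 4

We use the following *block construction*. Take an even number $M$ of classes, grouped in pairs, and an amplitude $a\le1/(2M)$. On $N$ disjoint cells of volume $v$, set
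$$\eta_c=\frac1M+a\,\omega_{l,c}\,\varphi\qquad\text{in cell }l,$$
and give all other classes probability zero there. The two classes in a pair have opposite signs. Otherwise the signs are independent and fair.

Let $q_i\ge q_j$ be the two largest weights in the block. Let $G$ be the event that $q_i-q_j\le Ma$ and that every other weight in the block is at most $q_j-2Ma$.

**Lemma 4.** *Let the weights be independent and uniform on $[1,1+w]$.*

*(a) If $M=2$ or $M^2a\le w/6$, then $\mathbb P(G)\ge\frac12\min\{1,M^2a/w\}$.*

*(b) Suppose $nMa^2v\le1/256$. For every $q\in G$ and every learning rule, $\mathcal E_q(f_{q,n})\gtrsim aNv$ with probability at least $1-5e^{-N/256}$ over the signs.*

*Proof.* (a) Put $y=Ma/w$. If $M=2$, then $\mathbb P(G)=1-(1-y)_+^2\ge\min\{1,y\}$. Otherwise $My\le1/6$, and the joint law of uniform spacings gives
$$\mathbb P(G)=(1-2y)^M-(1-3y)^M\ge My(1-3y)^{M-1}\ge My/2 .$$

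(b) Call cell $l$ *active* if $\omega_{l,i}\ne\omega_{l,j}$. On an active core, whichever of $i$ and $j$ has the positive sign scores at least $q_j/M+a$. By the definition of $G$, every other class scores at most $q_j/M$. Each incorrect prediction there has regret at least $a$.

Cells are active independently with probability at least $1/2$. By Hoeffding's inequality, at least $N/4$ are active, except with probability $e^{-N/8}$.

Condition on the set of active cells, and on all signs except those of the pairs containing $i$ and $j$ in active cells. One independent fair sign remains in each active cell. Flipping it changes at most four class probabilities and gives $H^2\le8Ma^2v$. Lemma 3 with $K=1$, applied to the active cells, completes the proof. ∎

Fix $\kappa=\min\{1/24,\ L/(9\sqrt d)\}$.

**Proof of (a).** Take $m$ from (7), and put $\epsilon=\epsilon_{mn}$. Let $M$ be the largest even integer not exceeding $\max\{m,2\}$. Then $m/2\le M\le\min\{2m,C\}$.

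Set $a=\kappa\epsilon$, and fill the cube with cells of volume $v=\epsilon^{1/\alpha}$, so that $Nv\ge2^{-d}$. Outside the cells, let the $M$ classes be equally likely. Since $m=1$ or $m^2\epsilon\le w$, we have $Ma\le2\kappa$, and the hypothesis of Lemma 4(a) holds. Also $nMa^2v\le2\kappa^2\le1/256$. By Section B.1, the distribution is $(\alpha,L)$-smooth.

For $n\ge n_0(\alpha,d)$, the probability in Lemma 4(b) is at least $1/2$. Averaging over signs and weights gives
$$\mathbb E_\omega\mathbb E_q\,\mathcal E_q(f_{q,n})\gtrsim a\min\{1,M^2a/w\}\gtrsim R(n,C,w)$$
by (7). Some choice of signs attains this bound.

**Proof of (b).** Partition the classes into blocks of increasing even sizes $M_s\ge2^{s+1}/\kappa$, for $s\ge1$. Partition the cube along its first coordinate into consecutive slabs of widths $2^{-s}$.

On the first half of slab $s$, let the base regression function be uniform on block $s$. On the second half, interpolate linearly to the uniform law on block $s+1$. Every coordinate of this function is $\kappa$-Lipschitz.

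Fill the first half of slab $s$ with $N_s$ cells, and apply the block construction with
$$a_s=\kappa M_s^{-2},\qquad v_s=M_s^{-2/\alpha},\qquad n_s=\lfloor M_s^{3+2/\alpha}\rfloor .$$
The Hölder constant is at most $9\kappa$, so the distribution is $(\alpha,L)$-smooth. Both hypotheses of Lemma 4 hold with $w=1$ and $n=n_s$. Moreover, $a_s\asymp n_s^{-2\alpha/(3\alpha+2)}$. By taking $M_s$ large enough, we can therefore ensure that
$$N_sv_s\ge2^{-d-s-1},\qquad N_s\ge256s,\qquad 2^{-s}a_s\ge s\psi_{n_s}.$$

The corresponding events $G_s$ involve disjoint sets of weights, so they are independent. Each has probability at least $\kappa/2$. Hence almost every $q$ belongs to infinitely many of them.

Fix such a $q$. By Lemma 4(b) and the Borel–Cantelli lemma, for almost every choice of signs,
$$\mathcal E_q(f_{q,n_s})\gtrsim s\psi_{n_s}\qquad\text{for all large }s\text{ with }q\in G_s.$$
Fubini's theorem gives one choice of signs for which this holds for almost every $q$. ∎

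## Appendix C: Proof of Corollary 2

In this proof, constants may depend on $\lambda$, $g$, and the distribution. Let
$$\Psi(t)=\mathbb E(\eta_1(X)-t)_+-\lambda^2p_1t .$$
This function decreases at rate at least $\lambda^2p_1$ and has a unique root $t_\lambda\in(0,1)$.

Put $q=(1-t_\lambda,t_\lambda)$, so that $t_{12}(q)=t_\lambda$ and $\Delta=|\eta_1-t_\lambda|$. Substituting $\Psi(t_\lambda)=0$ into the definition of $F_\lambda$ gives the identity used by Chzhen (2019):
$$(1+\lambda^2)t_\lambda-F_\lambda(f)=\frac{(1+\lambda^2)\,\mathbb E_X[\Delta\,\mathbf 1\{f\ne f_q^*\}]}{\lambda^2p_1+\mathbb P(f(X)=1)}.\tag{9}$$
In particular, $\sup_fF_\lambda(f)=(1+\lambda^2)t_\lambda$.

The equation $\lambda^2=\mathbb E(\eta_1-t_\lambda)_+/(p_1t_\lambda)$ expresses $\lambda^2$ as a locally Lipschitz function of $t_\lambda$. With $E$ as in Section A.1, the set $\{\lambda>0:t_\lambda\in E\}$ is therefore $g$-null. Fix $\lambda$ outside this set, so that (2) holds.

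Replacing $\hat\eta_1$ by $\eta_1$ changes $\hat\Psi$ uniformly by at most $(1+\lambda^2)n^{-1}\sum_i|\hat\eta_1-\eta_1|(X_i')$. By Lemma 1, this quantity has third moment $\lesssim\epsilon_n^3$.

The remaining distance to $\Psi$ is at most $1+\lambda^2$ times the Kolmogorov distance between the empirical and true laws of $\eta_1(X')$. By the Dvoretzky–Kiefer–Wolfowitz inequality, it has third moment $\lesssim n^{-3/2}\le\epsilon_n^3$. Since
$$|\hat t-t_\lambda|\le\frac{\sup_{t\in[0,1]}|\hat\Psi(t)-\Psi(t)|}{\lambda^2p_1},$$
the variable $Z'=|\hat\eta_1(x)-\eta_1(x)|+|\hat t-t_\lambda|$ satisfies $\mathbb E(Z')^3\lesssim\epsilon_n^3$, uniformly over $x$ in the support.

The classifiers $\hat f_\lambda$ and $f_q^*$ can differ at $x$ only if $\Delta(x)\le Z'$. As in Section A.1, (2) now gives
$$\mathbb E\big[\Delta\,\mathbf 1\{\hat f_\lambda\ne f_q^*\}\big]\lesssim\epsilon_ng(\epsilon_n).$$
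The denominator in (9) is at least $\lambda^2p_1$, which completes the proof. ∎
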